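\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{times}
\usepackage[letterpaper]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Optimal annuitization with labor income:\\ a short proof without variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A retiree who can still work must decide how much to consume, earn and invest, and when to buy a life annuity. Gao, Hyndman, Pirvu and Jevti\'c studied this problem with Cobb--Douglas utility of consumption elasticity $\alpha$, risk aversions $p_1,p_2>1$, a constant positive interest rate, a constant nonzero risk premium, and borrowing against future wages. Their main theorem states that, if $\alpha(1-p_1)>1-p_2$, there is a unique optimal wealth level for annuitization, and it gives the value function in closed form. We give a short, self-contained proof of this theorem and of the optimal controls, correcting two misprints in the statements. Maximizing a function of one variable produces a smooth solution of the linear dual equation that dominates the dual payoff everywhere. The classical It\^o formula then solves the problem up to the critical wealth, and a rescaling of consumption, labor and investment solves it above that level. No variational inequality, dual stopping problem, minimax argument or martingale representation is used.
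\end{abstract}

\noindent\textbf{Keywords:} Annuitization; Labor income; Optimal stopping; Stochastic control; Harmonic majorant; Scaling.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} Primary: 91G05, 93E20; Secondary: 60G40.

\section{Introduction}

Paid work after the usual retirement age is common. In the OECD figures for 2020 quoted by Gao, Hyndman, Pirvu and Jevti\'c \cite{gao}, about one Canadian in seven aged 65 or over was in the labor force, and more than one Korean in three. Wages allow such a person to put off buying an annuity and to aim for a larger one. To measure this effect, Gao et al.\ \cite{gao} added a bounded labor rate to the annuitization model of Gerrard, H{\o}jgaard and Vigna \cite{gerrard}. Their main result, \cite[Theorem 3.9]{gao}, identifies the critical wealth and the value function, and \cite[Theorem 3.11]{gao} lists the optimal controls. This paper gives a simpler proof of both.

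The existing proof belongs to a well established line. Karatzas and Wang \cite{kw} reduced utility maximization with discretionary stopping to a dual stopping problem, and Choi, Shim and Shin \cite{css} applied the reduction to retirement with flexible leisure. Following them, Gao et al.\ \cite{gao} paste two functions together, check a variational inequality on both sides of the junction, and verify that the result is the value of the dual stopping problem. They return to the original problem through martingale representation and an interchange of a supremum and an infimum. Jeon and Koo \cite{jk} give the most streamlined version of the method that we know, for a retirement model with general utilities and a fixed wage income. They too pass through a variational inequality, a verification theorem for a function that is only piecewise $C^2$, and a duality theorem. Dybvig and Liu \cite{dl} prove verification theorems for retirement under wealth constraints by combining dynamic programming with a Slater condition. Birungi and Hyndman \cite{bh} extend the annuitization model to age-dependent and stochastic mortality, again through a variational inequality.

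Our contribution is a proof in three steps, under the hypothesis $\alpha(1-p_1)>1-p_2$ of \cite{gao} and the model assumptions of Section~\ref{sec:model}. First, we do not paste. The function that describes the continuation region is kept on the whole half-line, where it is smooth and lies above the dual payoff. Domination, tangency and strict convexity all follow from choosing one constant as a maximum. Second, because this function solves a linear equation everywhere, the classical It\^o formula bounds the utility of every strategy directly, and an explicit strategy attains the bound when wealth is at most the critical level. Third, a richer retiree is handled by scaling: if waiting were profitable for that retiree, a reduced copy of the same plan would be profitable at the critical level. The second and third steps replace the variational inequality, the dual verification theorem and the duality theorem.

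Several ingredients are borrowed. Maximizing the ratio of a payoff to a harmonic function is the method of Beibel and Lerche \cite{bl} for pure stopping problems; see also Christensen and Irle \cite{ci}. Writing the resolvent as two one-sided averages is the Brownian case of the Wiener--Hopf factorization, as used by Boyarchenko and Levendorski\u{\i} \cite{boy}. Expressing optimal wealth as a function of marginal utility goes back to Karatzas, Lehoczky, Sethi and Shreve \cite{klss}. It is also used in \cite{gao,jk}, where the form of the candidate function and the equation for the boundary already appear. Rescaling strategies is the usual way to prove homogeneity under power utility, as in Davis and Norman \cite{dn}. The present problem is not homogeneous, but rescaling the labor rate as well gives an inequality in the required direction. We have not found this inequality, or its combination with a smooth majorant, in earlier work on the problem.

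\section{Economic background}\label{sec:model}

We use the model of \cite{gao}. Let $B$ be a one-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. The market has interest rate $r>0$ and one risky asset with drift $\mu\neq r$ and volatility $\sigma>0$. The force of mortality is $\delta\geq0$, the wage rate is $w>0$, and the maximum labor rate is $\bar b\in[0,1]$. One unit of wealth buys an annuity paying $k>0$ per unit time. Put
\[
\theta=\frac{\mu-r}{\sigma},\qquad \rho=r+\delta .
\]
The conditions $r>0$ and $\theta\ne0$ are implicit in \cite{gao}, whose formulas divide by $r$ and $\theta^2$.

With consumption rate $c_t$, labor rate $b_t$ and amount $\pi_t$ in the risky asset, wealth satisfies
\begin{equation}\label{wealth}
dX_t=\big(rX_t+(\mu-r)\pi_t-c_t+wb_t\big)\,dt+\sigma\pi_t\,dB_t,\qquad X_0=x,
\end{equation}
until the annuitization time $\tau$. For $\alpha,\beta>0$ and $p_1,p_2>1$, the utility of consumption and leisure, the utility of annuity income, and the reward for annuitizing are
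\[
U_1(c,l)=\frac{(c^\alpha l^\beta)^{1-p_1}}{1-p_1},\qquad
U_2(x)=\frac{x^{1-p_2}}{1-p_2},\qquad
G(x)=\frac1\rho U_2(kx).
\]
All three are negative. They are set to $-\infty$ when an argument is not positive.

\begin{defn}[Admissible strategy]\label{adm}
A strategy $(c,b,\pi,\tau)$ is admissible from $x$ if $\tau$ is a stopping time with values in $[0,\infty]$, the processes $c\geq0$, $b\in[0,\bar b]$ and $\pi$ are progressively measurable, and almost surely, for all $t\ge0$,
\[
\int_0^{t\wedge\tau}(c_s+\pi_s^2)\,ds<\infty\qquad\text{and}\qquad X_{t\wedge\tau}\geq-\frac wr .
\]
\end{defn}

The objective, which takes values in $[-\infty,0]$, is
\begin{equation}\label{objective}
J(x;c,b,\pi,\tau)=\E\left[\int_0^\tau e^{-\rho t}U_1(c_t,1-b_t)\,dt+e^{-\rho\tau}G(X_\tau)\mathbf 1_{\{\tau<\infty\}}\right].
\end{equation}
The value function $V(x)$ is its supremum over admissible strategies. We call a level $\hat x$ an \emph{optimal boundary} if, from every $x>0$, some optimal strategy has $\tau=\inf\{t\geq0:X_t\geq\hat x\}$.

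Definition~\ref{adm} makes two conventions of \cite{gao} explicit. The bound $-w/r$ is the one used there to derive the budget constraint, and it appears in \cite[Lemma 3.2]{gao}. The value $\tau=\infty$ is allowed because the optimal time can be infinite. See Remark~\ref{rem:conv} on both points.

\section{The optimization problem and a direct approach}

Throughout this section and the appendix we assume
\begin{equation}\label{hyp}
\alpha(1-p_1)>1-p_2 .
\end{equation}
We first compute the conjugate utilities, then state the three steps as lemmas, and finally state the theorems.

\subsection{Utilities and their conjugates}

As in \cite{gao}, define three exponents in $(0,1)$:
\[
p_1'=\frac{\alpha(p_1-1)}{1+\alpha(p_1-1)},\qquad
p_2'=\frac{p_2-1}{p_2},\qquad
p=\frac{(\alpha+\beta)(p_1-1)}{1+(\alpha+\beta)(p_1-1)} .
\]
Since $a\mapsto a/(1+a)$ is increasing, \eqref{hyp} says that $p_1'<p_2'$. For $y>0$ let
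\[
g(y)=\sup_{x>0}\big[G(x)-xy\big],\qquad
u(y)=\sup_{c\geq0,\ 0\leq b\leq\bar b}\big[U_1(c,1-b)-y(c-wb)\big].
\]
The conjugates $\bar U_1,\bar U_2$ of \cite{gao} are related to these by $u(y)=\bar U_1(y)+wy$ and $g(y)=\bar U_2(\rho y)/\rho$. The first order condition in $x$ gives
\[
g(y)=-\gamma y^{p_2'},\qquad \gamma=\frac1{\rho p_2'}\Big(\frac\rho k\Big)^{p_2'},
\]
with the supremum attained at $x=-g'(y)=I(\rho y)$, where $I(y)=\frac1k(y/k)^{p_2'-1}$.

For fixed $b<1$, the best $c$ in the definition of $u$ is $(y/\alpha)^{p_1'-1}(1-b)^{-\beta p_1'/\alpha}$. Hence
\begin{equation}\label{umax}
u(y)=\max_{0\leq b\leq\bar b,\ b<1}\Big[-A(1-b)^{-\beta p_1'/\alpha}\,y^{p_1'}+wby\Big],\qquad A=\frac{\alpha^{1-p_1'}}{p_1'} .
\end{equation}
The bracket is concave in $b<1$ and is stationary at $1-b=(y/\tilde y)^{p-1}$, where $\tilde y=\alpha(\alpha w/\beta)^{\alpha(1-p_1)-1}$. The maximizing leisure and consumption are therefore the continuous functions
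\begin{equation}\label{feedback}
\begin{aligned}
I_l(y)&=\min\big\{1,\ \max\{1-\bar b,\ (y/\tilde y)^{p-1}\}\big\},\\
I_c(y)&=(y/\alpha)^{p_1'-1}I_l(y)^{-\beta p_1'/\alpha}.
\end{aligned}
\end{equation}
We never need to separate the three labor regimes, because the following facts suffice.
\begin{itemize}
\item[(U1)] \emph{The function $u$ is convex and $C^1$, with $u'=w(1-I_l)-I_c$.} Indeed, $u$ is a supremum of affine functions. The slope of the maximizing one is a subgradient, and it is continuous in $y$.
\item[(U2)] \emph{We have $-Ay^{p_1'}\leq u(y)\leq-Ay^{p_1'}+w\bar by$, and $u(y)/y\to w\bar b$ as $y\to\infty$.} The bounds are immediate from \eqref{umax}, and each fixed $b$ in \eqref{umax} gives $\liminf u(y)/y\geq wb$.
\item[(U3)] \emph{The ratio $u(y)/y^{p_2'}$ is strictly increasing.} Since $p_1'<p_2'<1$, this is true of each bracket in \eqref{umax}, and the maximum is attained.
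\end{itemize}

\subsection{Majorant, martingale and scaling methods}

Let $\mathcal L=(\rho-r)y\frac{d}{dy}+\frac12\theta^2y^2\frac{d^2}{dy^2}$ and $D=y\frac d{dy}$. The polynomial
\[
n(z)=\tfrac12\theta^2z^2+\big(\rho-r-\tfrac12\theta^2\big)z-\rho
\]
has $n(0)=-\rho$ and $n(1)=-r$. Its roots thus satisfy $n_2<0$ and $n_1>1$, and
\begin{equation}\label{factor}
\mathcal L-\rho=\tfrac12\theta^2(D-n_1)(D-n_2),\qquad \tfrac12\theta^2(n_1-1)(1-n_2)=r .
\end{equation}
We invert the two factors in turn by setting
\begin{equation}\label{averages}
R(y)=\frac2{\theta^2}\int_1^\infty\frac{u(yz)}{z^{n_1+1}}\,dz,\qquad
v_0(y)=\int_0^1\frac{R(yz)}{z^{n_2+1}}\,dz .
\end{equation}
By (U2) the integrals converge, and $|R|$ and $|v_0|$ are bounded by a multiple of $y^{p_1'}+y$. Now add to $v_0$ the smallest multiple of $y^{n_2}$ that lifts it above $g$:
\begin{equation}\label{defv}
v(y)=v_0(y)+\lambda y^{n_2}\quad(y>0),\qquad
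\lambda=\sup_{z>0}\frac{g(z)-v_0(z)}{z^{n_2}} .
\end{equation}

\begin{lemma}[Smooth majorant]\label{lem:majorant}
The equation $R(y)=(p_2'-n_2)g(y)$ has exactly one root $y^*>0$, and $0<\lambda<\infty$. Put $x^*=I(\rho y^*)$. Then:
\begin{itemize}
\item[(i)] $v\geq g$ on $(0,\infty)$, with equality exactly at $y^*$, and $-v'(y^*)=x^*$;
\item[(ii)] $v\in C^3(0,\infty)$ and $\mathcal Lv-\rho v+u=0$ on all of $(0,\infty)$;
\item[(iii)] $-v'$ is a strictly decreasing bijection from $(0,\infty)$ onto $(-w\bar b/r,\infty)$.
\end{itemize}
\end{lemma}
\noindent The proof is in Appendix~\ref{pf:majorant}.
\bigskip

For $y>0$, define the state-price density and the shadow process by
\[
H_t=e^{-(r+\theta^2/2)t-\theta B_t},\qquad Y_t=ye^{\rho t}H_t,
\]
so that $dY_t=(\rho-r)Y_t\,dt-\theta Y_t\,dB_t$. Consider the strategy
\begin{equation}\label{candidate}
\begin{gathered}
c_t^*=I_c(Y_t),\qquad b_t^*=1-I_l(Y_t),\qquad \pi_t^*=\frac\theta\sigma Y_tv''(Y_t),\\
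\tau^*=\inf\{t\geq0:Y_t\leq y^*\}.
\end{gathered}
\end{equation}

\begin{lemma}[Direct verification]\label{lem:verify}
Let $y\geq y^*$ and $x=-v'(y)$. Then $V(x)=v(y)+xy$. The strategy \eqref{candidate} is admissible and optimal from $x$, and its wealth process is $-v'(Y_t)$. In particular, $V(x^*)=G(x^*)$.
\end{lemma}
\noindent The proof is in Appendix~\ref{pf:verify}.
\bigskip

This covers every initial wealth in $(-w\bar b/r,x^*]$. For larger wealth we leave the dual variable and compare strategies.

\begin{lemma}[Scaling]\label{lem:scale}
Suppose that $x>x_0>0$ and $V(x_0)=G(x_0)$. Then $V(x)=G(x)$, and every optimal strategy from $x$ has $\tau=0$ almost surely.
\end{lemma}
\noindent The proof is in Appendix~\ref{pf:scale}.
\bigskip

To state the result in the form given in \cite{gao}, write
\begin{align*}
C&=\frac{(y^*)^{-n_2}}{n_1-n_2}\Big((n_1-p_2')\frac1\rho\bar U_2(\rho y^*)-(n_1-1)\frac wr y^*\Big),\\
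\Phi_1(y)&=\frac{2y^{n_1}}{\theta^2(n_1-n_2)}\int_y^\infty\frac{\bar U_1(z)}{z^{n_1+1}}\,dz,\\
\Phi_2(y)&=Cy^{n_2}+\frac{2y^{n_2}}{\theta^2(n_1-n_2)}\int_{y^*}^y\frac{\bar U_1(z)}{z^{n_2+1}}\,dz .
\end{align*}

\begin{theorem}[Value function; {\cite[Theorem 3.9]{gao}}]\label{thm:value}
In the model of Section~\ref{sec:model}, suppose that $\alpha(1-p_1)>1-p_2$. Then there is exactly one optimal boundary. It is $x^*=I(\rho y^*)$, where $y^*$ is the unique positive solution of
\begin{equation}\label{ystar}
\frac{2(y^*)^{n_1}}{\theta^2}\int_{y^*}^\infty\frac{\bar U_1(z)+wz}{z^{n_1+1}}\,dz=(p_2'-n_2)\frac1\rho\bar U_2(\rho y^*).
\end{equation}
The value function is
\begin{equation}\label{value}
V(x)=\begin{cases}
y\big(x+\frac wr\big)+\Phi_1(y)+\Phi_2(y), & -w\bar b/r<x<x^*,\\[1mm]
\frac1\rho U_2(kx), & x\geq x^*,
\end{cases}
\end{equation}
where, in the first case, $y$ is the unique positive solution of
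\begin{equation}\label{xofy}
x=-\frac{n_1\Phi_1(y)+n_2\Phi_2(y)}{y}-\frac wr .
\end{equation}
\end{theorem}

\begin{theorem}[Optimal controls; {\cite[Theorem 3.11]{gao}}]\label{thm:controls}
Under the same assumptions, immediate annuitization is optimal for $x\geq x^*$. For $-w\bar b/r<x<x^*$, the strategy \eqref{candidate} is optimal, with $Y_0=y$ given by \eqref{xofy}. Its wealth $X_t^*$ is the right side of \eqref{xofy} evaluated at $Y_t$, its annuitization time is $\tau^*=\inf\{t\geq0:X^*_t\geq x^*\}$, and
\begin{equation}\label{pistar}
\pi_t^*=\frac{\theta}{\sigma Y_t}\Big(n_1(n_1-1)\Phi_1(Y_t)+n_2(n_2-1)\Phi_2(Y_t)-\frac2{\theta^2}\bar U_1(Y_t)\Big).
\end{equation}
\end{theorem}
\noindent Both theorems are proved in Appendix~\ref{pf:main}.

\begin{remark}[Comparison with the printed statements]
The range of $x$ above contains the range $x>0$ of \cite{gao}, and the cases $\bar b=0$ and $\bar b=1$ are included. Two misprints are corrected. In \cite[Theorem 3.9]{gao} the second line of \eqref{value} reads $U_2(x)/\rho$, whereas the objective pays $U_2(kx)/\rho$ when $\tau=0$. In \cite[Theorem 3.11]{gao} the factor $\theta/\sigma$ is missing from the two integral terms of the portfolio; formula \eqref{pistar} agrees with \cite[Appendix A.7]{gao}.
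\end{remark}

\begin{remark}[The admissible class]\label{rem:conv}
Let $-w\bar b/r<x<x^*$. The process $\log Y$ is a Brownian motion with drift $\delta-\theta^2/2$, so $\Prob(\tau^*=\infty)>0$ when $\delta>\theta^2/2$. Also, $Y$ reaches any given high level before $\tau^*$ with positive probability. By Lemma~\ref{lem:majorant}(iii), the optimal wealth of \cite{gao} therefore becomes negative with positive probability when $\bar b>0$. Thus, although \cite{gao} mentions nonnegative wealth after its budget constraint, its formulas describe a retiree who borrows against wages. We make no claim about the problem constrained by $X\geq0$ when $\bar b>0$, or about parameters that violate \eqref{hyp}.
\end{remark}

\section{Implementation and a numerical check}

The proof of Lemma~\ref{lem:majorant} shows that $R-(p_2'-n_2)g$ changes sign exactly once, so $y^*$ can be found by bisection. The same is true of $y$ in \eqref{xofy}, by part (iii) of that lemma. When $\bar b=0$ we have $u(y)=-Ay^{p_1'}$, and
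\[
y^*=\left(\frac{2A}{\theta^2\gamma(n_1-p_1')(p_2'-n_2)}\right)^{1/(p_2'-p_1')},\qquad x^*=p_2'\gamma\,(y^*)^{p_2'-1}.
\]
The no-labor example in \cite[Section 4.2]{gao} takes $r=0.035$, $\rho=0.045$, $\theta=0.3$, $k=0.095$, $\alpha=0.5$ and $p_1=p_2=2$. Then $p_1'=1/3$, $p_2'=1/2$ and $n_{1,2}=(7\pm\sqrt{373})/18$, which gives $x^*\approx14.0993$. That example also weights $U_1$ by $0.01$ and $U_2$ by $0.1$. The weights multiply $A$ by $0.01^{2/3}$ and $\gamma$ by $0.1^{1/2}$. Since $x^*$ is proportional to $\gamma^4/A^3$, it is multiplied by $100$, in agreement with the reported critical level $1409.93$.

\section{Conclusion}

Under the condition $\alpha(1-p_1)>1-p_2$, and with borrowing against wages allowed, the annuitization theorem of Gao, Hyndman, Pirvu and Jevti\'c follows from a one-variable maximization, the classical It\^o formula and a scaling inequality. The last of these also explains the condition. When a plan is scaled up, the negative utility of the annuity shrinks toward zero faster than that of consumption, and the additional labor costs leisure. Waiting therefore becomes less attractive, relative to annuitizing, as wealth grows.

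\appendix
\section{Appendix}

In the proofs below, $K$ denotes a finite constant that may change from line to line.

\subsection{Proof of Lemma \ref{lem:majorant}}\label{pf:majorant}

\begin{proof}
Let $F=R-(p_2'-n_2)g$. Then
\[
\frac{F(y)}{y^{p_2'}}=\frac2{\theta^2}\int_1^\infty\frac{u(yz)}{(yz)^{p_2'}}\,z^{p_2'-n_1-1}\,dz+(p_2'-n_2)\gamma .
\]
The last term is a positive constant. The first is continuous and, by (U3), strictly increasing. By (U2) it lies between $-A_1y^{p_1'-p_2'}$ and $-A_1y^{p_1'-p_2'}+Ky^{1-p_2'}$, where $A_1=2A/(\theta^2(n_1-p_1'))>0$. So $F$ is negative for small $y$ and positive for large $y$. It therefore has exactly one zero $y^*$, and $F(y)$ has the sign of $y-y^*$.

(i) Substituting $s=yz$ in \eqref{averages} and differentiating gives
\begin{equation}\label{firstorder}
(D-n_1)R=-\frac2{\theta^2}u,\qquad (D-n_2)v_0=R .
\end{equation}
Since $Dg=p_2'g$, the ratio $\Lambda(y)=y^{-n_2}(g(y)-v_0(y))$ satisfies
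\[
\Lambda'(y)=-y^{-n_2-1}F(y),\qquad \Lambda(0+)=0 .
\]
Thus $\Lambda$ increases strictly from $0$ on $(0,y^*]$ and decreases strictly afterwards, so $\lambda=\Lambda(y^*)\in(0,\infty)$. The difference $v-g=y^{n_2}(\lambda-\Lambda)$ is nonnegative and vanishes exactly at $y^*$. At this minimum, $v'(y^*)=g'(y^*)=-x^*$.

(ii) Since $u\in C^1$, equations \eqref{firstorder} give $R\in C^2$ and $v\in C^3$. Also $(D-n_2)v=R$, so \eqref{factor} and \eqref{firstorder} give $(\mathcal L-\rho)v=-u$.

(iii) The averages \eqref{averages} preserve convexity, so $v''\geq\lambda n_2(n_2-1)y^{n_2-2}>0$. As $v(0+)=\infty$, we have $v'(0+)=-\infty$. By convexity, (U2), dominated convergence in \eqref{averages}, and \eqref{factor},
\[
v'(\infty)=\lim_{y\to\infty}\frac{v(y)}y=\frac{2w\bar b}{\theta^2(n_1-1)(1-n_2)}=\frac{w\bar b}r . \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:verify}}\label{pf:verify}

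\begin{proof}
One process controls all passages to the limit. Let $\xi_t=e^{-\rho t}(1+Y_t)=e^{-\rho t}+yH_t$. Then
\begin{equation}\label{xi}
\xi_t\to0\ \text{ almost surely},\qquad \E\sup_{t\geq0}\xi_t<\infty .
\end{equation}
The first claim holds because $B_t/t\to0$. For the second, put $\eta=1+2r/\theta^2>1$. Then $H_t^\eta=e^{-\eta\theta B_t-\eta^2\theta^2t/2}$ is a martingale, and the maximal inequality gives $\Prob(\sup_tH_t>a)\leq a^{-\eta}$.

\emph{Upper bound.} Take any admissible strategy from $x$ with $J>-\infty$, and set
\[
Z_t=e^{-\rho t}\big(v(Y_t)+X_tY_t\big).
\]
By It\^o's formula, \eqref{wealth} and Lemma~\ref{lem:majorant}(ii), up to time $\tau$,
\[
dZ_t=-e^{-\rho t}\big[u(Y_t)+Y_t(c_t-wb_t)\big]dt+e^{-\rho t}Y_t\big[\sigma\pi_t-\theta X_t-\theta v'(Y_t)\big]dB_t .
\]
The first bracket is at least $U_1(c_t,1-b_t)$, by the definition of $u$. Let $T_j\uparrow\infty$ be bounded stopping times that localize the stochastic integral stopped at $\tau$, and put $\tau_j=\tau\wedge T_j$. Then
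\begin{equation}\label{main}
v(y)+xy\ \geq\ \E\left[\int_0^{\tau_j}e^{-\rho t}U_1(c_t,1-b_t)\,dt+Z_{\tau_j}\right].
\end{equation}
Since $v\geq g$, we have $Z_t\geq e^{-\rho t}(g(Y_t)+X_tY_t)$. For finite $t\leq\tau$ this yields two bounds. The definition of $g$ gives $Z_t\geq e^{-\rho t}G(X_t)$. The inequalities $g(Y_t)\geq-\gamma(1+Y_t)$ and $X_t\geq-w/r$ give $Z_t\geq-K\xi_t$. Using the first bound on $\{\tau<\infty\}$ and the second on $\{\tau=\infty\}$, we get
\[
\liminf_{j\to\infty}Z_{\tau_j}\geq e^{-\rho\tau}G(X_\tau)\mathbf 1_{\{\tau<\infty\}} .
\]
Fatou's lemma applies to $Z_{\tau_j}$, by the second bound and \eqref{xi}. Monotone convergence applies to the integral in \eqref{main}, because $U_1<0$, and its limit is integrable because $J>-\infty$. Hence $J\leq v(y)+xy$.

\emph{Attainment.} Differentiating the equation in Lemma~\ref{lem:majorant}(ii) gives $-\mathcal L(v')=-rv'+\theta^2yv''+u'$. So, by It\^o's formula, $X_t^*=-v'(Y_t)$ satisfies $X_0^*=x$ and
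\[
dX_t^*=\big[rX_t^*+\theta^2Y_tv''(Y_t)+u'(Y_t)\big]dt+\theta Y_tv''(Y_t)\,dB_t .
\]
By (U1), $u'(Y_t)=wb_t^*-c_t^*$, so this is \eqref{wealth} for the controls \eqref{candidate}. These controls have continuous paths. Up to $\tau^*$ we have $Y_t\geq y^*$, and so $-w\bar b/r<X_t^*\leq x^*$. The strategy is therefore admissible.

For this strategy \eqref{main} is an equality, since $(c_t^*,b_t^*)$ attains the supremum defining $u(Y_t)$. As $v'$ is bounded on $[y^*,\infty)$, we have $|Z_t|\leq K\xi_t$ up to $\tau^*$. On $\{\tau^*<\infty\}$ we have $Y_{\tau^*}=y^*$ and $X^*_{\tau^*}=x^*$, and
\begin{equation}\label{touch}
v(y^*)+x^*y^*=g(y^*)+x^*y^*=G(x^*).
\end{equation}
By \eqref{xi}, $Z_{\tau_j}$ thus converges to $e^{-\rho\tau^*}G(X^*_{\tau^*})\mathbf 1_{\{\tau^*<\infty\}}$ almost surely and in $L^1$. Monotone convergence for the integral now gives $J=v(y)+xy$. Taking $y=y^*$ and using \eqref{touch} gives $V(x^*)=G(x^*)$.
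\end{proof}

\subsection{Proof of Lemma \ref{lem:scale}}\label{pf:scale}

\begin{proof}
Let $(c,b,\pi,\tau)$ be admissible from $x$, with $J>-\infty$ and $\Prob(\tau>0)>0$. Put $\varepsilon=x_0/x\in(0,1)$. Since \eqref{wealth} is linear, $(\varepsilon c,\varepsilon b,\varepsilon\pi,\tau)$ is admissible from $x_0$ and has wealth $\varepsilon X$. We have $G(\varepsilon X_\tau)=\varepsilon^{1-p_2}G(X_\tau)$. Whenever $U_1(c,1-b)$ is finite,
\[
U_1(\varepsilon c,1-\varepsilon b)\geq U_1(\varepsilon c,1-b)=\varepsilon^{\alpha(1-p_1)}U_1(c,1-b)>\varepsilon^{1-p_2}U_1(c,1-b),
\]
where the last step uses \eqref{hyp} and $U_1<0$. Therefore
\[
\varepsilon^{1-p_2}J(x;c,b,\pi,\tau)<J(x_0;\varepsilon c,\varepsilon b,\varepsilon\pi,\tau)\leq G(x_0)=\varepsilon^{1-p_2}G(x).
\]
The strategy is thus strictly worse than $\tau=0$, which pays $G(x)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:value} and \ref{thm:controls}}\label{pf:main}

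\begin{proof}
Equation \eqref{ystar} is $R(y^*)=(p_2'-n_2)g(y^*)$, so it has a unique root by Lemma~\ref{lem:majorant}. Let $-w\bar b/r<x<x^*$. By the same lemma, $x=-v'(y)$ for exactly one $y>0$, and $y>y^*$. By Lemma~\ref{lem:verify}, the strategy \eqref{candidate} is optimal and
\[
V(x)=v(y)+xy>g(y)+xy\geq G(x).
\]
Since $-v'$ is strictly decreasing, $\tau^*$ is the first time that $X^*\geq x^*$. For $x\geq x^*$, Lemma~\ref{lem:verify} and Lemma~\ref{lem:scale} with $x_0=x^*$ give $V(x)=G(x)$. Hence $x^*$ is an optimal boundary. A lower level would stop at once from some $x\in(0,x^*)$, where $V>G$. A higher level would wait from some $x>x^*$, which Lemma~\ref{lem:scale} excludes. So the optimal boundary is unique.

It remains to write $v$ in the notation of the theorems. Let $\phi(y)=v(y)-wy/r$. From $(D-n_2)v=R$ and the second identity in \eqref{factor},
\[
(D-n_2)\phi=R-\frac{2wy}{\theta^2(n_1-1)}=(n_1-n_2)\Phi_1 .
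\]
Since $(\mathcal L-\rho)\phi=-\bar U_1$, the function $S=(n_1-D)\phi$ satisfies $(y^{-n_2}S)'=\frac2{\theta^2}y^{-n_2-1}\bar U_1$. Since $v$ is tangent to $g$ at $y^*$, we have $S(y^*)=(n_1-n_2)C(y^*)^{n_2}$. Integrating from $y^*$ gives
\[
(n_1-D)\phi=(n_1-n_2)\Phi_2 .
\]
Solving the last two displays for $\phi$ and $D\phi$, we find
\[
\phi=\Phi_1+\Phi_2,\qquad y\phi'=n_1\Phi_1+n_2\Phi_2 .
\]
These turn $V(x)=v(y)+xy$ into \eqref{value}, and $x=-v'(y)$ into \eqref{xofy}. One more differentiation gives
\[
y^2v''=y^2\phi''=n_1(n_1-1)\Phi_1+n_2(n_2-1)\Phi_2-\frac2{\theta^2}\bar U_1,
\]
which yields \eqref{pistar}.
\end{proof}

\end{document}
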